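\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\calH}{{\cal H}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calC}{{\cal C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dN}{{{\bf N}}}
\newcommand{\E}{{{\bf E}}}
\newcommand{\prob}{{{\bf P}}}
\newcommand{\one}{{{\bf 1}}}

\begin{document}
\title{On the Probability of Incomplete Learning in Networks of Bandit Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
2020 Mathematics Subject Classification: 62C10, 91A26, 91A43, 93E35.

\begin{abstract}
Bayesian players on a connected undirected network face the same discounted bandit problem, with finitely many states and arms and no ties between arms. Each sees her own rewards and her neighbors' choices. At every state that satisfies a one-player condition, we show that the probability of not settling on the best arm is exponentially small in the diameter, in every Nash equilibrium and whatever the degrees. The condition holds at all states once the discount factor exceeds a threshold that does not depend on the network. The exponential order cannot be improved. As an application, we extend the learning theorem of Mossel, Sly and Tamuz (two states, atomless private beliefs) to all connected undirected networks of large diameter.
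\end{abstract}

Keywords: experimentation, incomplete learning, bandit problems, social networks.

\section{Introduction}

A decision maker who discounts the future may settle on an inferior arm of a bandit (Rothschild (1974), Brezzi and Lai (2000)). Rosenberg, Solan and Vieille (2010) showed how little she experiments. With rewards in $[0,1]$ and discount factor $\delta$, the current rewards that she gives up for the sake of information sum, in expectation, to at most $\delta/(1-\delta)$. Their bound holds for every information structure, so it applies to each member of a society in which people watch one another. We ask whether such a society finds the best arm, and how fast.

Earlier work is of three kinds.

(i) Rational players who observe each other's choices eventually \textit{agree}; see Aoyagi (1998), Gale and Kariv (2003), Rosenberg, Solan and Vieille (2009), and Br\^anzei and Peres (2021). They may agree on the wrong arm.

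(ii) Learning by large populations of \textit{experimenters} has been studied for myopic agents who draw no inference from their neighbors' choices (Bala and Goyal (1998)), for a randomly matched continuum of players (Camargo (2014)), and for conclusive successes that neighbors observe (Board and Meyer-ter-Vehn (2024)).

(iii) Rational learning on general networks has been studied with \textit{exogenous} signals. The closest result is due to Mossel, Sly and Tamuz (2015), who treat two states, two actions and one atomless signal per player. They prove, without a rate, that forward-looking players learn on large networks in which degrees are bounded and every link is reciprocated within a bounded distance. Their ``mad king'' example shows that learning can fail on large undirected networks with unbounded degrees. In Huang, Strack and Tamuz (2024) signals arrive in every stage, so that even a lone player learns, and the speed of learning is bounded from above.

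We consider forward-looking players with private rewards on an arbitrary connected undirected network. The bandit has finitely many states and arms. The arms may be correlated in any way, but their means are distinct in each state. Call a state \textit{trapped} if a lone player, told only that the state lies in some set containing it, could optimally pull forever an arm that is inferior in that state. We prove that at a state that is not trapped, in every Nash equilibrium, the number $M$ of stages in which a given player pulls an inferior arm satisfies
\[
\prob(M\geq n)\leq C\left(e^{-c\sqrt n}+e^{-cD}\right).
\]
Here $D$ is the diameter, and the constants depend only on the one-player problem. At such a state, and on a network of infinite diameter, every player thus has bounded \textit{undiscounted} regret.

A one-arm bandit shows that the diameter is the right parameter. On a line, the probability of failure is at least $e^{-CD}$. Moreover, for each $D$ there is a prior under which no state is trapped, yet \textit{every} network of diameter at most $D$, however large, has an equilibrium that fails with a fixed probability.

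Mossel, Sly and Tamuz use bounded degrees to take limits of graphs and of equilibria. We take limits only of the laws of the actions along a shortest path. Enough rationality survives in the limit because the bound on experimentation does not depend on what else a player sees. That bound also yields the exponential estimates behind our rates. The idea of collecting nearly independent estimates from distant parts of the network is due to Mossel, Sly and Tamuz (2014, 2015). In Section \ref{application} we return to their model, and show that on connected undirected networks a large diameter suffices for learning.

\section{Setup and Results}

The state $\theta$ is drawn from a finite set $\Theta$ according to a prior $p$ with full support. We write $\prob_\omega$ for probability given $\theta=\omega$. There is a finite set $A$ of at least two arms. In state $\omega$, arm $a$ yields a reward in $[0,1]$ with law $F_{\omega,a}$ and mean $u(\omega,a)$. We assume that
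\begin{equation}\label{noties}
u(\omega,a)\neq u(\omega,b)\quad\mbox{for all }\omega\mbox{ and all }a\neq b,
\end{equation}
and denote the best arm by $a^*(\omega)$. The discount factor is $\delta\in(0,1)$.

A \textit{network} is a connected undirected graph on a finite or countable set of players. Degrees are unrestricted, and may be infinite. The diameter is denoted by $D\leq\infty$.

The \textit{private data} of player $i$ consist of an initial signal $s^i$ with law $F_\theta$ (possibly uninformative), a uniform random variable $\xi^i$ used for mixing, and a potential reward with law $F_{\theta,a}$ for each stage and each arm $a$. Given $\theta$, all these variables are independent, within and across players. Player $i$ knows $s^i$ and $\xi^i$. In stage $n\geq1$ she pulls an arm $a^i_n$, and then observes its reward and the arms pulled by her neighbors.\footnote{Theorem \ref{main} and its proof are unchanged if players also observe the rewards of some or all of their neighbors.} Her payoff is $(1-\delta)\E\sum_n\delta^{n-1}u(\theta,a^i_n)$. \textit{Equilibrium} means Nash equilibrium.

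For a nonempty set $S\subseteq\Theta$, let $u(S,a)=\E[u(\theta,a)\mid\theta\in S]$, and let $V(S)$ be the optimal payoff of a lone player with prior $p(\cdot\mid S)$. Thus $V(S)\geq u(S,a)$. A state $\omega$ is \textit{trapped} if
\[
V(S)=u(S,a)\quad\mbox{for some }S\ni\omega\mbox{ and some }a\neq a^*(\omega).
\]
Let $M^i=|\{n:a^i_n\neq a^*(\theta)\}|$ be the number of mistakes of player $i$.

\begin{theorem}\label{main}
Assume (\ref{noties}), and let $\omega$ be a state that is not trapped. There are $C,c>0$ such that for every network, every equilibrium, every player $i$ and every $n$,
\[
\prob_\omega(M^i\geq n)\leq C\left(e^{-c\sqrt n}+e^{-cD}\right).
\]
Moreover,
\[
\prob_\omega\left(\mbox{every player eventually pulls only }a^*(\omega)\right)\geq 1-Ce^{-cD}.
\]
\end{theorem}

As $\delta\to1$, $V(S)$ tends to $\E[\max_au(\theta,a)\mid\theta\in S]$, since a lone player can sample each arm many times and then commit. Hence there is $\delta_0<1$, independent of the network, such that no state is trapped when $\delta\geq\delta_0$. Patience is not always needed. In a one-arm bandit with two types and no initial signal, no state is trapped as soon as the prior exceeds the lone player's cut-off.

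The hypothesis is exact in the following sense: $\omega$ is not trapped if and only if the conclusion holds under each of the priors $p(\cdot\mid S)$, $S\ni\omega$. Indeed, a state that is not trapped under $p$ is not trapped under these priors. Conversely, if $V(S)=u(S,a)$, then under $p(\cdot\mid S)$ it is an equilibrium on any network for all players to pull $a$ whatever happens.

We now turn to the role of the diameter. The \textit{good news bandit} is a discrete-time version of the bandit of Keller, Rady and Cripps (2005). Here $\Theta=\{0,1\}$, there is no initial signal, and we write $p$ for $\prob(\theta=1)$. The safe arm pays $s$. The risky arm pays $1$ (a success) with probability $\beta\theta$, and $0$ otherwise, where $0<s<\beta<1$. The lone player's cut-off $p^*\in(0,1)$ is the root of
\[
G(\pi)=(1-\delta)(\pi\beta-s)+\delta\pi\beta(\beta-s),
\]
and no state is trapped if $p>p^*$.

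\begin{proposition}\label{line}
In the good news bandit there is $K<\infty$ such that, in every equilibrium on a network with $N<\infty$ players,
\[
\prob_1(\mbox{every player eventually pulls only the safe arm})\geq(1-\beta)^{KN}.
\]
\end{proposition}

A line has $N=D+1$ players, so the exponential order in $D$ in Theorem \ref{main} cannot be improved. Nor can the diameter be replaced by the number of players.

\begin{proposition}\label{small}
In the good news bandit, for all $\delta,\beta,s$ and every $D_0<\infty$ there is a prior $p>p^*$ such that every network of diameter at most $D_0$ has an equilibrium in which
\[
\prob_1(\mbox{every player eventually pulls only the safe arm})=1-\beta.
\]
\end{proposition}

Consider this bandit along a sequence of finite networks. By Theorem \ref{main} and Proposition \ref{small}, the probability of failure in the worst equilibrium tends to zero for every $p>p^*$ \textit{if and only if} the diameters tend to infinity.

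The constants in Theorem \ref{main} come in part from a compactness argument, and are not explicit. We do not know whether $\sqrt n$ can be replaced by $n$.

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

The letters $C$ and $c$ denote positive constants that depend only on the one-player problem, and may change from line to line. Set $T=\delta/(1-\delta)$, and let $\gamma\in(0,1]$ be the least distance between two distinct values of $u$. We will use \textit{locality}: by induction, the first $n$ actions of a player are a function of the private data of the players at distance less than $n$ from her.

\subsubsection*{Step 1: The amount of experimentation}

Fix an equilibrium and a player $i$. Let $\calH^i_n$ be her information when she acts in stage $n$, and set
\[
\overline u^i_n=\max_a\E[u(\theta,a)\mid\calH^i_n],\qquad
\Delta^i_n=\overline u^i_n-\E[u(\theta,a^i_n)\mid\calH^i_n].
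\]
We need a conditional form of the bound of Rosenberg, Solan and Vieille (2010), and recall their argument. Let $Y_n=(1-\delta)\sum_{k\geq n}\delta^{k-n}\E[u(\theta,a^i_k)\mid\calH^i_n]$. Then $Y_n\geq\overline u^i_n$ a.s., since otherwise she would gain by switching for good to a myopically optimal arm on the event $\{Y_n<\overline u^i_n\}$. Together with $Y_n=(1-\delta)(\overline u^i_n-\Delta^i_n)+\delta\E[Y_{n+1}\mid\calH^i_n]$, this gives $\Delta^i_n\leq T\,\E[Y_{n+1}-Y_n\mid\calH^i_n]$. Hence
\begin{equation}\label{rsv}
\E\Big[\sum_{n\geq t}\Delta^i_n\Bigm|\calH^i_t\Big]\leq T\quad\mbox{for every }t.
\end{equation}

A standard iteration turns this into a tail bound. Let $\tau_0=1$, and for $l\geq1$ let $\tau_l$ be the first stage at which the partial sum of the $\Delta^i_n$ exceeds $2Tl$. If $\tau_{l+1}<\infty$ then $\sum_{n\geq\tau_l}\Delta^i_n>2T$. By (\ref{rsv}) and Markov's inequality, $\prob(\tau_{l+1}<\infty)\leq\frac12\prob(\tau_l<\infty)$, so
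\begin{equation}\label{tail}
\prob\Big(\sum_n\Delta^i_n>2Tl\Big)\leq2^{-l}.
\end{equation}

Finally, for $h\geq1$ let $W^i_h$ be the number of pairs $(a,k)$, with $k\geq h$, such that player $i$ pulls $a$ at least $k$ times and the average of her first $k$ rewards from $a$ differs from $u(\theta,a)$ by $\gamma/2$ or more. Given $\theta$, her successive rewards from an arm form an initial segment of an i.i.d.\ sequence. By Hoeffding's inequality,
\begin{equation}\label{hoeff}
\E W^i_h\leq\ep_h:=2|A|\sum_{k\geq h}e^{-k\gamma^2/2}\leq Ce^{-ch}.
\end{equation}

\subsubsection*{Step 2: Two exponential estimates}

The first estimate is a quantitative form of the agreement results cited in the Introduction. Like them, it rests on the fact that a player can imitate her neighbor.

\begin{lemma}\label{agree}
If $i$ and $j$ are neighbors, then in every equilibrium
\[
\prob\left(|\{n:a^i_n\neq a^j_n\}|\geq k\right)\leq Ce^{-ck}\quad\mbox{for every }k.
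\]
\end{lemma}

\begin{proof}
Let $\calG_n\subseteq\calH^i_n\cap\calH^j_n$ be generated by the actions of $i$ and $j$ before stage $n$. Set $R^i_n=u(\theta,a^i_n)$ and $d^i_n=\E[R^i_n-R^j_n\mid\calH^i_{n+1}]$, and define $R^j_n,d^j_n$ symmetrically. Both $a^i_n$ and $a^j_n$ are $\calH^i_{n+1}$-measurable, so the conditional expectations of $R^i_n$ and $R^j_n$ given $\calH^i_{n+1}$ are at most $\overline u^i_{n+1}$. Therefore
\[
|d^i_n|\leq2\overline u^i_{n+1}-\E[R^i_n+R^j_n\mid\calH^i_{n+1}].
\]
Let $B\in\calG_t$. For $n\geq t$ and $x\in\{i,j\}$ we have $\E[\one_BR^x_n]=\E[\one_B(\overline u^x_n-\Delta^x_n)]$. Using (\ref{rsv}),
\begin{equation}\label{imitate}
\begin{split}
\sum_{n\geq t}\E\left[\one_B(|d^i_n|+|d^j_n|)\right]
&\leq2\sum_{x\in\{i,j\}}\sum_{n\geq t}\E\left[\one_B(\overline u^x_{n+1}-\overline u^x_n+\Delta^x_n)\right]\\
&\leq4(1+T)\prob(B).
\end{split}
\end{equation}

Fix $h\geq1$. Let $E_n\in\calG_{n+1}$ be the event that $a^i_n\neq a^j_n$ and that each of the two players has pulled her current arm at least $h$ times in stages $1,\dots,n$. Let $z^i_n$ be a value of $u$ closest to the average reward that $i$ has obtained from the arm $a^i_n$ in these stages. It is $\calH^i_{n+1}$-measurable, and $\sum_n\one_{E_n}\one\{z^i_n\neq R^i_n\}\leq W^i_h$. On $E_n$, by (\ref{noties}),
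\begin{align*}
\gamma^2&\leq R^i_n(R^i_n-R^j_n)+R^j_n(R^j_n-R^i_n)\\
&\leq z^i_n(R^i_n-R^j_n)+z^j_n(R^j_n-R^i_n)+\one\{z^i_n\neq R^i_n\}+\one\{z^j_n\neq R^j_n\}.
\end{align*}
Integrate over $B\cap E_n$, conditioning the first term on $\calH^i_{n+1}$ and the second on $\calH^j_{n+1}$. By (\ref{imitate}),
\[
\gamma^2\sum_{n\geq t}\prob(B\cap E_n)\leq4(1+T)\prob(B)+\E[\one_B(W^i_h+W^j_h)].
\]

Let $X=\sum_n\one_{E_n}$. Take for $B$ the event that the $l$-th occurrence of an $E_n$ is at stage $t-1$, and sum over $t$. (For $l=0$, take $t=1$ and the sure event.) We obtain
\[
\gamma^2\,\E(X-l)^+\leq4(1+T)\prob(X\geq l)+2\ep_h.
\]
With $K=\lceil8(1+T)/\gamma^2\rceil$, this gives $\prob(X\geq l+K)\leq\frac12\prob(X\geq l)+\frac14\ep_h$, and so $\prob(X\geq Kh)\leq2^{-h}+\ep_h$. The number of disagreements is at most $X+2|A|h$. Since $h$ is arbitrary, the lemma follows from (\ref{hoeff}).
\end{proof}

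The second estimate says that a player with much experience of the best arm rarely leaves it, whatever her neighbors do.

\begin{lemma}\label{stay}
Let $\omega$ be any state and $a^*=a^*(\omega)$. In every equilibrium, and for every player and every $k$, the following event has $\prob_\omega$-probability at most $Ce^{-ck}$: she pulls $a^*$ at least $k$ times, and pulls other arms at least $k$ times after her $k$-th pull of $a^*$.
\end{lemma}

\begin{proof}
We drop the player's index, and may assume that $h=\lfloor k/(2|A|)\rfloor\geq1$. For $b\neq a^*$, let $\tau$ be the first stage before which both $a^*$ and $b$ have been pulled at least $h$ times. On the event in question, there is some $b$ that is pulled at least $h$ times from its stage $\tau$ on. It suffices to bound the probability of this for a fixed $b$.

Let $\Theta'=\{\omega':u(\omega',a^*)>u(\omega',b)\}$, which contains $\omega$, and let $\pi_n=\prob(\theta\notin\Theta'\mid\calH_n)$. Let $B\in\calH_\tau$ be the event that $\tau<\infty$ and that the first $h$ rewards from $a^*$ have a higher average than the first $h$ rewards from $b$. If $\tau<\infty$ and $W_h=0$, then $B$ holds exactly when $\theta\in\Theta'$. Thus $\E[\one_B\pi_\tau]\leq\ep_h$, and by Doob's inequality
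\[
\prob\Big(B,\ \sup_{n\geq\tau}\pi_n\geq\gamma/4\Big)\leq4\ep_h/\gamma.
\]
If $b$ is pulled in a stage in which $\pi_n<\gamma/4$, then $\Delta_n\geq\gamma(1-\pi_n)-\pi_n\geq\gamma/2$. Hence the probability that $\theta=\omega$ and that $b$ is pulled at least $h$ times from $\tau$ on is at most
\[
\ep_h+4\ep_h/\gamma+\prob\Big(\sum_n\Delta_n\geq h\gamma/2\Big).
\]
Now use (\ref{tail}) and (\ref{hoeff}), and divide by $p(\omega)$.
\end{proof}

\subsubsection*{Step 3: Limits along geodesics}

A \textit{geodesic} of length $r$ is a sequence of players $i_0,\dots,i_r$ in which $i_k$ and $i_l$ are at distance $|k-l|$. Every player is the first term of a geodesic of any integer length $r\leq D/2$.

Consider the compact space $\Theta\times(A^{\dN})^{\dN}$, with coordinates $(\theta,\alpha^0,\alpha^1,\dots)$. A network, an equilibrium and a geodesic induce a law on this space: $\alpha^k$ is the sequence of actions of $i_k$ for $k\leq r$, and a fixed sequence for $k>r$. Let $\calC$ be the set of weak limits of such laws along sequences with $r\to\infty$. The network and the equilibrium may vary along the sequence. Weak convergence here means convergence of the probabilities of all events that depend on $\theta$ and on finitely many actions.

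The set $\calC$ is compact. If $Q\in\calC$, then the law $Q^{(t)}$ of $(\theta,\alpha^t,\alpha^{t+1},\dots)$ under $Q$ is also in $\calC$. Order $A$, and let $\varphi(\alpha)$ be the least arm that appears infinitely often in the sequence $\alpha$. Set
\[
\Phi=\varphi(\alpha^0),\qquad w(Q)=\E_Q\,u(\theta,\Phi).
\]
Every $Q\in\calC$ has the following four properties.

\begin{description}
\item[(P1)] Given $\theta$, the first $n$ terms of $\alpha^k$ are independent of the first $n$ terms of $\alpha^l$ whenever $|k-l|\geq2n$.
\item[(P2)] $\varphi(\alpha^k)=\Phi$ a.s., for every $k$.
\item[(P3)] $\E_Q\,u(\theta,\alpha^k_n)\to w(Q)$ as $n\to\infty$, for every $k$.
\item[(P4)] Let $\Pi$ be a partition of $\Theta$. If some function of finitely many terms of a single $\alpha^k$ equals the cell of $\theta$ with probability at least $1-\ep$, then $w(Q)\geq\sum_{S\in\Pi}p(S)V(S)-\ep$.
\end{description}

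Property (P1) follows from locality. By Lemma \ref{agree}, $\sum_nQ(\alpha^k_n\neq\alpha^{k+1}_n)<\infty$, which gives (P2).

For (P3), let $\pi_n$ be the $Q$-law of $\theta$ given $\alpha^k_1,\dots,\alpha^k_n$, and let $b_n$ be a function of these terms that maximizes $u(\pi_n,\cdot)$. In each approximating equilibrium, player $i_k$ can compute $b_n$ in stage $n$. So (\ref{rsv}) yields, in the limit,
\[
\sum_n\E_Q\left[u(\pi_n,b_n)-u(\pi_n,\alpha^k_n)\right]\leq T.
\]
The terms in brackets are nonnegative, hence tend to zero a.s.\ and in mean. The martingale $\pi_n$ converges to the law $\pi_\infty$ of $\theta$ given $\alpha^k$. Therefore $\varphi(\alpha^k)$ maximizes $u(\pi_\infty,\cdot)$, and by (P2),
\[
w(Q)=\E_Q\max_au(\pi_\infty,a)=\lim_n\E_Q\,u(\theta,\alpha^k_n).
\]

For (P4), suppose that the function uses the first $n$ terms, and let $t>n$. In an approximating equilibrium, player $i_k$ can deviate at stage $t$ as follows. She evaluates the function at her own past actions, and obtains a cell $S$. She then starts a pure rule that is optimal for a lone player with prior $p(\cdot\mid S)$, using only her initial signal and her rewards from stage $t$ on. If she were given the true cell, her continuation payoff would be $\sum_Sp(S)V(S)$. Using the computed cell costs at most the probability that it is wrong. The deviation is not profitable, so in the limit
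\[
(1-\delta)\sum_{m\geq t}\delta^{m-t}\E_Q\,u(\theta,\alpha^k_m)\geq\sum_{S\in\Pi}p(S)V(S)-\ep.
\]
Let $t\to\infty$ and use (P3).

\medskip
Now fix $Q_0\in\calC$, and choose $Q_1,Q_2,\ldots\in\calC$ so that $Q_{m+1}$ is a limit point of $Q_m^{(t)}$ as $t\to\infty$. Let $\lambda^m_\omega$ be the $Q_m$-law of $\Phi$ given $\theta=\omega$. Let $(\lambda^*_\omega)_{\omega\in\Theta}$ be a limit point of $(\lambda^m_\omega)_{\omega\in\Theta}$ as $m\to\infty$. Let $\Pi$ be the partition of $\Theta$ into the level sets of $\omega\mapsto\lambda^*_\omega$, and write $\lambda^*_S$ for the value on the cell $S$.

\begin{lemma}\label{cells}
We have $w(Q_0)\geq\sum_{S\in\Pi}p(S)V(S)$. Moreover, $u(S,a)=V(S)$ whenever $S\in\Pi$ and $\lambda^*_S(a)>0$.
\end{lemma}

\begin{proof}
The proof uses only (P1)--(P4). We claim that for all $h\geq1$, $m\geq0$ and $\ep>0$ there is an $A^h$-valued function $\Psi$ of finitely many terms of a single $\alpha^k$ with the following property. For each $\omega$, its $Q_m$-law given $\theta=\omega$ is within $\ep$, in total variation, of
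\[
\lambda^m_\omega\otimes\lambda^{m+1}_\omega\otimes\dots\otimes\lambda^{m+h-1}_\omega.
\]

By (P2), $\Phi$ is a.s.\ a measurable function of $\alpha^l$, for each $l$. So there is a function $\chi_l$ of finitely many terms of $\alpha^l$ with $Q_m(\chi_l\neq\Phi\mid\theta=\omega)\leq\ep$ for all $\omega$. This proves the claim for $h=1$.

Assume the claim for $h$, and apply it to $Q_{m+1}$ to obtain $\Psi$ and $k$. For arbitrarily large $t$, the conditional $Q_m$-laws of $\Psi(\alpha^{k+t})$ are then within $2\ep$ of $\lambda^{m+1}_\omega\otimes\dots\otimes\lambda^{m+h}_\omega$. By (P1), we can fix such a $t$ for which $\chi_0$ and $\Psi(\alpha^{k+t})$ are independent given $\theta$. The conditional laws of $(\chi_0,\Psi(\alpha^{k+t}))$ are within $3\ep$ of $\lambda^m_\omega\otimes\dots\otimes\lambda^{m+h}_\omega$. Replacing $\chi_0$ by $\chi_{k+t}$ adds at most $2\ep$, and yields a function of $\alpha^{k+t}$ alone. Since $\ep$ is arbitrary, the claim holds for $h+1$.

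Fix $m$, and choose $\rho>0$ such that distinct values of $\lambda^*_\omega$ are more than $4\rho$ apart. Take $N$ indices $m'\geq m$ for which $\lambda^{m'}_\omega$ is within $\rho$ of $\lambda^*_\omega$ for every $\omega$. Apply the claim with $h$ large enough to include these indices. By Chebyshev's inequality, the empirical distribution of the $N$ corresponding coordinates of $\Psi$ is within $2\rho$ of $\lambda^*_\theta$, with a probability that tends to one as $N\to\infty$ and $\ep\to0$. In that case it identifies the cell of $\theta$. By (P4),
\[
w(Q_m)\geq\sum_{S\in\Pi}p(S)V(S)\quad\mbox{for every }m.
\]
The case $m=0$ is the first assertion. Along the subsequence that defines $\lambda^*$, $w(Q_m)$ tends to $\sum_Sp(S)\sum_a\lambda^*_S(a)u(S,a)$. Since $u(S,a)\leq V(S)$ for all $S$ and $a$, the second assertion follows.
\end{proof}

\subsubsection*{Step 4: The best arm is tried within a bounded time}

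From now on $\omega$ is not trapped, $a^*=a^*(\omega)$, and $N^i(m)$ is the number of pulls of $a^*$ by player $i$ in stages $1,\dots,m$.

\begin{lemma}\label{seed}
For all $k$ and $\ep>0$ there is $m_0$ such that $\prob_\omega(N^i(m_0)<k)\leq\ep$ for every network with $D\geq m_0$, every equilibrium and every player $i$.
\end{lemma}

\begin{proof}
Suppose not. Take a counterexample for each $m_0$, together with a geodesic of length $\lfloor m_0/2\rfloor$ that starts at the player concerned. Let $Q_0\in\calC$ be a limit point of the induced laws. Under $Q_0$, and given $\theta=\omega$, the sequence $\alpha^0$ contains $a^*$ fewer than $k$ times with probability at least $\ep$. Thus $\lambda^0_\omega(a^*)\leq1-\ep$.

Construct $Q_m$ and $\lambda^*$ as in Step 3. Since $\omega$ is not trapped, Lemma \ref{cells} gives $\lambda^*_\omega(a^*)=1$. We reach a contradiction by showing that $\lambda^m_\omega(a^*)\geq\lambda^{m+1}_\omega(a^*)$ for every $m$. All probabilities below are conditional on $\theta=\omega$.

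Fix $l$. The event that $\alpha^0$ contains $a^*$ at least $l$ times is open, and has $Q_{m+1}$-probability at least $\lambda^{m+1}_\omega(a^*)$. So for some $t$, the sequence $\alpha^t$ contains $a^*$ at least $l$ times with $Q_m$-probability at least $\lambda^{m+1}_\omega(a^*)-1/l$. The event in Lemma \ref{stay} is also open, so its bound holds under $Q_m$. Hence $\alpha^t$ is eventually equal to $a^*$ with $Q_m$-probability at least $\lambda^{m+1}_\omega(a^*)-1/l-Ce^{-cl}$. In that case $\Phi=a^*$ by (P2). Let $l\to\infty$.
\end{proof}

\subsubsection*{Step 5: The rates}

Say that player $i$ is \textit{good at $m$} if $N^i(m)\geq m/4$. Suppose that $N^i(m_0)\geq k$ and that she is not good at $m$, where $3m/4\geq m_0+k$. Then she pulls other arms at least $k$ times after stage $m_0$. By Lemmas \ref{stay} and \ref{seed}, the $\prob_\omega$-probability that she is not good at $m$ is therefore uniformly small when $m$ and $D$ are large.

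If she is good at $m$ but not at $2m$, then she pulls other arms more than $m/2$ times after stage $m$. By Lemma \ref{stay}, this has probability at most $Ce^{-cm}$.

Set $q=2^{-16}$. For a multiple $\Lambda$ of $8$, let $\ell^i$ be the least $l\geq0$ such that $i$ is not good at $2^l\Lambda$, with $\ell^i=\infty$ if there is none. By the two preceding paragraphs we can fix $\Lambda$, depending only on the one-player problem, such that
\begin{equation}\label{scales}
\prob_\omega(\ell^i=l)\leq q^{2^l}\quad\mbox{for all }i\mbox{ and all }l\geq0,\mbox{ whenever }D\geq\Lambda.
\end{equation}
By enlarging $C$, it suffices to prove the theorem for $D\geq\Lambda$ and $n\geq2\Lambda$.

We claim that for every geodesic of length $r$,
\begin{equation}\label{cover}
\prob_\omega(\ell^j<\infty\mbox{ for all }j\mbox{ on the geodesic})\leq2^{-r/\Lambda}.
\end{equation}
We use Vitali's covering argument. Let $N=\lfloor r/\Lambda\rfloor+1$, and for $x=0,\dots,N-1$ write $\ell_x$ for the value of $\ell^j$ at the player in position $x\Lambda$. Suppose that all the $\ell_x$ are finite. Go through the indices in order of decreasing $\ell_x$, and keep $x$ if
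\begin{equation}\label{apart}
|x-y|\geq2^{\ell_x}+2^{\ell_y}
\end{equation}
for every $y$ kept so far. Each index is at distance less than $2\cdot2^{\ell_y}$ from some kept index $y$. So the kept indices satisfy $\sum_y2^{\ell_y}\geq N/4$.

Now fix a family of pairs $(y,l_y)$ with the separation (\ref{apart}) and with $\sum_y2^{l_y}\geq N/4$. By locality, the events $\{\ell_y=l_y\}$ depend on the private data of disjoint sets of players, and are independent under $\prob_\omega$. By (\ref{scales}), they all occur with probability at most
\[
\prod_yq^{2^{l_y}}\leq q^{N/8}\prod_yq^{2^{l_y-1}}.
\]
The sum over all families is at most $q^{N/8}\big(1+\sum_{l\geq0}q^{2^{l-1}}\big)^N\leq4^{-N}2^N$. This proves (\ref{cover}).

Fix $i$ and $n$. Choose $m=2^l\Lambda$ with $n/4<m\leq n/2$, and a geodesic of length $r=\lfloor\min(\sqrt n,D/2)\rfloor$ that starts at $i$. Consider three events.
\begin{itemize}
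\item Some player $j$ on the geodesic has $N^j(m)\geq m/4$. By (\ref{cover}), this fails with probability at most $2^{-r/\Lambda}$.
\item Any two consecutive players on the geodesic disagree in at most $m/(8r)$ stages. Since $m/r\geq\sqrt n/4$, Lemma \ref{agree} shows that this fails with probability at most $C\sqrt n\,e^{-c\sqrt n}$.
\item The event of Lemma \ref{stay}, with $k=m/8$, does not occur for player $i$. This fails with probability at most $Ce^{-cn}$.
\end{itemize}
The first two events imply $N^i(m)\geq m/8$. The third then implies that $i$ makes fewer than $m/8$ mistakes after stage $m$, so that $M^i<n$. This proves the first assertion of the theorem.

Letting $n\to\infty$ gives $\prob_\omega(M^i=\infty)\leq Ce^{-cD}$. By Lemma \ref{agree} and connectedness, the event $\{M^i=\infty\}$ is a.s.\ the same for all players. The second assertion follows.

\subsection{Proof of Proposition \ref{line}}

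Let $\nu^i$ be the number of stages in which player $i$ pulls the risky arm and has had no earlier success. Then $\E_1\nu^i\leq1/\beta$. The event that stage $n$ is counted belongs to $\calH^i_n$, and on this event $\Delta^i_n\geq\E[s-\beta\theta\mid\calH^i_n]$. By (\ref{rsv}),
\[
(1-p)s\,\E_0\nu^i\leq T+p(\beta-s)\E_1\nu^i\leq T+1.
\]
Set $K=(T+1)/((1-p)s)$. Let $\nu$ be the total number of risky pulls, by all players, in the play in which every such pull fails. It is a function of the variables $\xi^i$ alone. In state $0$ this is the actual play, so $\E\nu\leq KN$. In state $1$, given the $\xi^i$, this play occurs with probability $(1-\beta)^\nu$. By Jensen's inequality, $\E(1-\beta)^\nu\geq(1-\beta)^{KN}$. Since $\nu<\infty$ a.s., the result follows.

\subsection{Proof of Proposition \ref{small}}

We measure payoffs net of $s$. A lone player keeps the risky arm after a success. Before a success, a risky pull at belief $\pi$ contributes $G(\pi)$ to her payoff, weighted by the discount and by the probability of reaching that pull. Since $G$ is increasing and failures lower the belief, it is optimal to pull the risky arm exactly while $\pi>p^*$. Take $p>p^*$ so close to $p^*$ that one failure brings the belief below $p^*$.

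Fix a player $o$, and define strategies as follows.
\begin{itemize}
\item Player $o$ pulls the risky arm in stage 1. She keeps it forever if her reward $y$ in that stage is a success, and otherwise pulls the safe arm forever.
\item A player at distance $d\geq1$ from $o$ pulls the safe arm in stages $1,\dots,d+1$. From then on she repeats the arm pulled in stage $d+1$ by a fixed neighbor at distance $d-1$ from $o$.
\end{itemize}
All players settle on the safe arm exactly when $y=0$, which has probability $1-\beta$ in state 1. Player $o$ can learn nothing from the others, so her strategy is a best reply.

Consider a player at distance $d\geq1$. Whatever she does, her neighbors' actions are determined by her own actions and by $y$, and do not depend on $y$ before stage $d+1$. So she can do no better than a lone player who is told $y$ at the end of stage $d+1$. That player should pull the risky arm forever once she knows of a success, and the safe arm from stage $d+2$ on if she knows of none. It remains to choose the set $J\subseteq\{1,\dots,d+1\}$ of stages in which to pull the risky arm before a success. The net payoff is
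\[
g_J(p)+\delta^{d+1}p(1-\beta)^{|J|}\beta(\beta-s),
\]
where $g_J(p)$ is the net payoff of the same plan for a player who is never told $y$. We have $g_\emptyset=0$ and $g_J(p^*)\leq0$. Hence $J=\emptyset$, which is the prescribed strategy, is the unique best choice at $p=p^*$. There are finitely many pairs $(d,J)$ with $d\leq D_0$, and the payoffs are continuous in $p$. So $J=\emptyset$ remains best for every $d\leq D_0$ when $p$ is close enough to $p^*$.

\section{Application}\label{application}

Step 3 also applies when rewards are not observed. We illustrate this on the model of Mossel, Sly and Tamuz (2015). Here $\Theta=A=\{0,1\}$ and $u(\theta,a)=\one\{a=\theta\}$. A player observes her initial signal and her neighbors' actions, and \textit{no rewards}. The laws $F_0$ and $F_1$ are mutually absolutely continuous, and $Z^i=\ln\frac{dF_1}{dF_0}(s^i)$ has no atoms. We assume that the signal is of use to a lone player, that is, $V(\Theta)>\max_au(\Theta,a)$. This is automatic under the uniform prior.

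\begin{theorem}\label{mst}
In this model, for every $\ep>0$ there is $m$ such that, in every equilibrium on a connected undirected network with $D\geq m$,
\[
\prob(a^i_n=\theta\mbox{ for all }n\geq m)\geq1-\ep\quad\mbox{for each player }i.
\]
Moreover, with probability at least $1-\ep$ all players eventually play $\theta$.
\end{theorem}

Large connected graphs of bounded degree have large diameter, so this contains the undirected case of their theorem. It also shows that bounded diameter is an essential feature of their mad king example. We obtain no rate in this model.

\medskip
\begin{proof}
Inequalities (\ref{rsv}) and (\ref{imitate}) did not use the observation of rewards, and Step 3 used it only to obtain (P2). We first prove (P2), by making quantitative the argument with which Mossel, Sly and Tamuz exclude indifference. Since $Z^i$ has no atoms,
\[
\kappa(\eta):=\max_\omega\sup_{z\in[-\infty,\infty]}\prob_\omega\left(\left|\tanh\frac{Z^i+z}2\right|\leq\eta\right)\to0\quad\mbox{as }\eta\to0.
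\]
Let $i$ and $j$ be neighbors. Let $B$ be the event that $a^i_n=1$ for all $n\in[t,t']$, and $a^j_n=0$ for at least $k$ stages $n\in[t,t']$. We claim that
\begin{equation}\label{ties}
\prob(B)\leq2^t\kappa(\eta)+\frac{8(1+T)}{k\eta}.
\end{equation}

Fix one of the $2^{t-1}$ action sequences $b$ that equal $1$ from stage $t$ on. Consider the auxiliary play, with the same private data, in which $i$ is forced to play $b$. Let $O_n$ be the actions of her neighbors in stages $1,\dots,n$ of that play, and let $L_n$ be the log-odds of $\theta=1$ given $O_n$. Given $\theta$, the process $(O_n)$ is independent of $(s^i,\xi^i)$.

The event that the first $n$ actual actions of $i$ agree with $b$ belongs both to $\calH^i_{n+1}$ and to $\sigma(s^i,\xi^i,O_n)$, and the two $\sigma$-fields have the same trace on it. On this event, her log-odds in stage $n+1$ are therefore $Z^i+L_n$. If in addition $a^i_n=1$ and $a^j_n=0$, then $d^i_n=\tanh\frac{Z^i+L_n}2$.

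Consider the first $k$ stages $n\geq t$ in which $j$ plays $0$ in the auxiliary play, or all such stages if there are fewer. Given $\theta$, these stages and the corresponding $L_n$ are independent of $Z^i$. By Markov's inequality, the probability that $|\tanh\frac{Z^i+L_n}2|\leq\eta$ in at least $k/2$ of them is at most $2\kappa(\eta)$. If this happens for no $b$, and $B$ occurs, then $\sum_n|d^i_n|\geq k\eta/2$. So (\ref{ties}) follows from (\ref{imitate}).

Inequality (\ref{ties}) concerns finitely many actions, so it holds for consecutive sequences under every $Q\in\calC$. Let $t'\to\infty$, then $k\to\infty$, then $\eta\to0$. We find that, almost surely, if one of two consecutive sequences equals $1$ from stage $t$ on, then the other is eventually $1$. Since $t$ is arbitrary, (P2) holds. The same argument applies to action $0$, and to the equilibrium itself. Thus the event that a player eventually plays $\theta$ is a.s.\ the same for all players, and it suffices to prove the first assertion.

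Apply Lemma \ref{cells} to any $Q_0\in\calC$. Since $V(\Theta)>\max_au(\Theta,a)$, the set $\Theta$ is not a cell of $\Pi$. So the cells are singletons, and $w(Q_0)=1$.

It follows that for each $\ep'>0$ there is $m$ such that $\E\overline u^i_m\geq1-\ep'$ for every player, in every equilibrium with $D\geq m$. Otherwise, take a counterexample for each $m$, and a limit $Q_0\in\calC$ as in Lemma \ref{seed}. Since $\E u(\theta,a^i_n)\leq\E\overline u^i_m$ for $n\leq m$, (P3) would give $w(Q_0)\leq1-\ep'$.

Let $\hat a$ be myopically optimal for $i$ in stage $m$, and set $\pi_n=\prob(\theta\neq\hat a\mid\calH^i_n)$ for $n\geq m$. This is a martingale with mean at most $\ep'$. If $a^i_n\neq\hat a$, then
\[
1-\pi_n\leq\overline u^i_n\leq Y_n\leq(1-\delta)\pi_n+\delta,
\]
so that $\pi_n\geq(1-\delta)/(2-\delta)$. By Doob's inequality,
\[
\prob(a^i_n\neq\theta\mbox{ for some }n\geq m)\leq\ep'+\frac{2-\delta}{1-\delta}\,\ep',
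\]
which is at most $\ep$ when $\ep'$ is small.
\end{proof}

\end{document}
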